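\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\DeclareMathOperator{\lcm}{lcm}
\newcommand{\md}{\mathbin{\%}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\proofto}[1]{\medskip\noindent\textbf{Proof to #1}\par\nobreak\noindent}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Age-of-Information in Clocked Networks\\ with Any Number of Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sch\"offauer and Wunder determined the distribution of the Age-of-Information (AoI) for a line of three periodically working units. We treat any number of units, in two models. In the basic model the units form a line, share a common time origin, and transmit without delay or loss. We prove that its AoI sequences are, up to a scaling of time, exactly the non-negative periodic subadditive integer sequences that vanish at zero. In particular, the largest AoI is at most twice the mean, and random sampling approximates it within a factor of two. Any smaller factor is NP-hard, and the exact mean is \#P-hard. The extended model admits phase shifts, delays, independent losses and any topology whose cycles have positive delay. Here we give the exact AoI distribution. For a fixed number of units it can be evaluated in polynomial time if there are no losses, and approximated efficiently if the success probabilities are not too small. For three units it yields an approximation of the mean with a sharp error bound.
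\end{abstract}

\section{Introduction \& Related Research}

A controller acts on the last measurement that has reached it. The Age-of-Information (AoI) \cite{Kaul} is the time that has passed since this measurement was taken. In many technical systems the sensor, the controller and every bus or gateway between them work on clocks of their own. An update then spends much of its life waiting for the next tick, and the AoI depends on the arithmetic relations between the periods.

Sch\"offauer and Wunder \cite{SW} analyzed this effect for one source, one relay and one reader. Their main theorem writes the AoI values of one period as a union of arithmetic progressions. They extend it to phase shifts and a fixed number of failed transmissions, and deduce bounds on the mean and the largest AoI. The argument pairs up two residue sequences and is specific to three clocks.

Our \textbf{contribution} is to remove the restriction to three clocks.
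\begin{itemize}[leftmargin=*]
\item For synchronous lines without delay or loss, we determine all AoI sequences that can occur, up to a scaling of time (Theorem~\ref{th:char}). Subadditivity is the only constraint besides periodicity and $\alpha_0=0$. It implies that the largest AoI is at most twice the mean (Corollary~\ref{co:two}).
\item For networks with arbitrary periods, phases, delays and independent losses, in which cycles have positive delay, we give the exact distribution (Theorem~\ref{th:law}). Both theorems of \cite{SW} describe special cases of it. For three units it also sharpens their estimate of the mean (Corollary~\ref{co:three}).
\item For a fixed number of units without losses, the distribution function, the mean and the maximum can be computed in time polynomial in the number of digits of the input (Theorem~\ref{th:fixed}). For synchronous lines of unbounded length without delay or loss, two is the best factor within which the maximum can be approximated in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{th:hard}).
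\end{itemize}

The closest \textbf{related research} besides \cite{SW} concerns periodic real-time tasks with Logical Execution Time (LET), where the AoI is known as data age. End-to-end delays of task chains were characterized in \cite{Martinez}, and the largest age in task graphs was computed in \cite{Kordon}. Bini, Pazzaglia and Maggio \cite{Bini} describe a producer--consumer pair exactly by ring algebra and show how to remove the jitter of a longer chain. Optimal phases for harmonic and semi-harmonic periods are given in \cite{GB}. G\"unzel, Becker and Casini \cite{GBC} describe the whole latency curve of a given chain by anchor points, from which they obtain its minimum, maximum and average. We are not aware of an earlier characterization of the attainable sequences, or of earlier versions of the complexity results below.

Several of our tools come from elsewhere. Maranzatto and Michelen \cite{MM} identified the AoI in Poisson gossip networks with a first passage time. Theorem~\ref{th:law} is a counterpart for clocks, in which the weights are coupled by congruences. Subadditive functions on cyclic groups, and their connection with rounding, are classical in integer programming \cite{Gomory,BJ}. The functions in \cite{BJ} are built with sums and maxima as well, whereas a line can only apply one rounding after another. The averaging argument in Corollary~\ref{co:two} is the one used for covering radii in \cite{GMR}, and the rearrangement used there is due to \cite{Basu}. Theorem~\ref{th:fixed} rests on Barvinok's algorithm \cite{Barvinok}. The reduction in Theorem~\ref{th:hard} starts from the encoding of satisfiability by incongruences in \cite{SM}.

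We use the following \textbf{notation}, largely that of \cite{SW}:
\begin{itemize}[leftmargin=*]
\item $x\md y:=x-\floor{x/y}y$ for real $x$ and $y>0$. In particular, $x\md 1$ is the fractional part of $x$.
\item $\langle y,x,X\rangle:=\{y,y+x,\dots,y+(X-1)x\}$. Collections of AoI values are multisets.
\item $\N_0=\{0,1,2,\dots\}$, $\Z_T=\Z/T\Z$, $\bar p=1-p$ and $0^0=1$.
\item A function $f$ on $\Z$ or $\Z_T$ is \emph{subadditive} if $f(j+k)\le f(j)+f(k)$ for all $j,k$.
\end{itemize}

\section{Basic System Model}

Time is slotted and indexed by $\Z$. There are units $0,1,\dots,m$ with $m\ge1$, and unit $v$ ticks with a positive integer period $P_v$. Unit $m$ is the \emph{source} and generates an update at each tick. Unit $0$ is the \emph{reader}. Every other unit stores the freshest update it has received and sends a copy at each tick. In the \textbf{basic model}:
\begin{itemize}[leftmargin=*]
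\item The units form a line, i.e.\ unit $v$ sends to unit $v-1$.
\item Unit $v$ ticks at the multiples of $P_v$.
\item Transmissions always succeed and take no time, so an update may pass several units in one slot.
\end{itemize}
We call such a system a \emph{basic line}. Let $\alpha_k$ be the age of the reader's freshest update at its tick $kP_0$, which we call reading $k$. Tracing this update backwards gives $\alpha_k=\tau_m(k)$, where $\tau_0(k)=0$ and
\begin{equation}\label{eq:rec}
\tau_v(k)=\tau_{v-1}(k)+\big(kP_0-\tau_{v-1}(k)\big)\md P_v .
\end{equation}
With $H=\lcm(P_0,\dots,P_m)$, the sequence $(\alpha_k)$ has period $H/P_0$. Probabilities and expectations refer to a reading $k$ drawn uniformly from $\{0,\dots,H/P_0-1\}$. We write $\amax=\max_k\alpha_k$.

The basic model of \cite{SW} is the case $m=2$ with $(P_0,P_1,P_2)=(A',N',B')$ and $\gcd(A',N',B')=1$. For this case we keep their decomposition
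\begin{equation}\label{eq:dec}
A'=Abn,\qquad N'=Nna,\qquad B'=Bba,
\end{equation}
where $a=\gcd(B',N')$, $b=\gcd(A',B')$ and $n=\gcd(A',N')$ are pairwise coprime.

\section{Extended System Model}

The \textbf{extended model} relaxes all three assumptions:
\begin{itemize}[leftmargin=*]
\item The units are the vertices of a directed graph. Whatever $v$ sends along an edge $(v,u)$ arrives $d_{vu}\in\N_0$ slots later. No edge enters the source or leaves the reader, every unit has a path to the reader, and every directed cycle has positive total delay.
\item Unit $v$ ticks at the times $\varphi_v+P_v\Z$, with an integer phase $\varphi_v$. Reading $k$ takes place at $t_k=\varphi_0+kP_0$.
\item Each tick of a unit $v\ge1$ succeeds with probability $p_v\in(0,1]$, independently of all other ticks. At a failed tick the unit sends nothing.
\end{itemize}
A link with its own clock or its own losses is modeled as an additional unit. The extended model of \cite{SW} is the line with $m=2$, unit delays, phases $(0,\Delta_N,\Delta_B)$, $p_1=p$ and $p_2=1$.

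Fix a reading $k$. A \emph{route} from $v$ is a walk $v=v_0,\dots,v_r=0$ with times $s_0,\dots,s_r=t_k$ such that, for $i<r$, the time $s_i$ is a successful tick of $v_i$ and $s_i+d_{v_iv_{i+1}}\le s_{i+1}$. Let $t_k-\tau_v$ be the latest starting time of a route from $v$, which exists almost surely. Then $\tau_0=0$ and the AoI is $\alpha_k=\tau_m$. For $v\ge1$ put
\begin{equation}\label{eq:wait}
\sigma_v=\min_{(v,u)}\,(\tau_u+d_{vu}),\qquad w_v=\tau_v-\sigma_v ,
\end{equation}
where the minimum runs over the edges leaving $v$. By definition, $t_k-\tau_v$ is the last successful tick of $v$ at or before $t_k-\sigma_v$. We call $w_v\ge0$ the \emph{wait} at $v$. Probabilities now refer to both the uniform reading and the losses.

\section{Results for the Basic Model}

With three units, the AoI values have the rigid form found in \cite{SW}. Our main result says exactly how much structure remains when the number of units is arbitrary.

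\begin{theorem}\label{th:char}
Let $f:\Z\to\N_0$ be periodic.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are a basic line and an integer $M\ge1$ with
\begin{equation}\label{eq:real}
\alpha_k=Mf(k)\qquad\text{for all }k\in\Z
\end{equation}
if and only if $f(0)=0$ and $f$ is subadditive.
\item If the reader alone is allowed a non-zero phase, then \eqref{eq:real} can be achieved for every periodic $f$ with positive values.
\end{enumerate}
\end{theorem}

All proofs are in the appendix. Necessity in (a) holds because two routes can be added. The main work is the converse, where we use relays with short periods to raise some AoI values while leaving others almost unchanged. The proof uses compactness and gives no bound on $m$ or $M$.

\begin{corollary}\label{co:two}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In every basic line,
\begin{equation}\label{eq:two}
\E{\alpha_k}\le\amax\le2\,\E{\alpha_k},
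\end{equation}
and $\Prob{\alpha_k\ge\amax/2}\ge1/2$. Neither constant in \eqref{eq:two} can be improved.
\item Let $T$ be prime and let $0=y_0\le y_1\le\dots\le y_{T-1}$ be integers. Some positive integer multiple of $\{y_0,\dots,y_{T-1}\}$ is the multiset $\{\alpha_0,\dots,\alpha_{T-1}\}$ of a basic line with $T$-periodic AoI if and only if
\begin{equation}\label{eq:sorted}
y_{i+j}\le y_i+y_j\qquad\text{whenever }i+j\le T-1 .
\end{equation}
\end{enumerate}
\end{corollary}

For example, \eqref{eq:sorted} holds whenever $y_{T-1}\le2y_1$. Within a window of ratio two, the non-zero AoI values of a long line can therefore be prescribed freely, up to the common factor $M$.

\section{Results for the Extended Model}

Theorem~\ref{th:char} says which sequences occur. We now describe the distribution of a given network. For $x=(x_1,\dots,x_m)\in\N_0^m$, let $D_v(x)$ be the length of a shortest path from $v$ to the reader when each edge $(v',u)$ has length $x_{v'}+d_{v'u}$. In particular $D_0(x)=0$. Let $\Lambda$ be the set of all $x\in\N_0^m$ with
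\begin{equation}\label{eq:cong}
\varphi_u+D_u(x)\equiv\varphi_v+D_v(x)\pmod{\gcd(P_u,P_v)}
\end{equation}
for all $0\le u<v\le m$.

\begin{theorem}\label{th:law}
In the extended model, $\alpha_k=D_m(w)$. The vector of waits $w$ lies in $\Lambda$, and for every $x\in\Lambda$
\begin{equation}\label{eq:law}
\Prob{w=x}=\frac{P_0}{H}\prod_{v=1}^m p_v\,\bar p_v^{\,\floor{x_v/P_v}} .
\end{equation}
In particular, if all $p_v=1$, the AoI values of $H/P_0$ consecutive readings form the multiset
\begin{equation}\label{eq:multi}
\big\{D_m(x):\ x\in\Lambda,\ x_v<P_v\text{ for all }v\big\}.
\end{equation}
This multiset is a union of progressions $\langle\,\cdot\,,G,P_m/G\rangle$, where $G=\lcm_{v<m}\gcd(P_v,P_m)$.
\end{theorem}

In other words, one may draw the waits independently, each as a uniform residue plus a geometric number of periods, and then condition on \eqref{eq:cong}. On a line, \eqref{eq:cong} prescribes each partial sum $x_{u+1}+\dots+x_v$ modulo $\gcd(P_u,P_v)$. If $\gcd(P_u,P_v)$ divides every period between $u$ and $v$, for all $u<v$, then the congruences between neighbors imply the others and the waits remain independent.

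For three units we have $G=ab$ and $P_m/G=B$, which are the step size and the length in \cite[Thms.~1 and 2]{SW}. The congruences can then be solved explicitly.

\begin{corollary}\label{co:three}
Consider a line with $m=2$, periods as in \eqref{eq:dec}, $p_1=p$, $p_2=1$ and arbitrary phases and delays. Put
\begin{align*}
r_1&=(\varphi_0-\varphi_1-d_{10})\md n,&
r_2&=(\varphi_1-\varphi_2-d_{21})\md a,\\
C&=d_{10}+d_{21}+r_1+r_2,& \rho&=(aN)\md b,
\end{align*}
and choose integers $h,c$ with $ah\equiv-n$ and $ac\equiv\varphi_0-\varphi_2-C$ modulo $b$. Then $\alpha_k$ is distributed as
\begin{equation}\label{eq:three}
C+nX+a\big((hX+c)\md b\big)+abU,
\end{equation}
where $X=X_0+aNL$. Here $X_0,L,U$ are independent, $X_0$ is uniform on $\langle0,1,aN\rangle$, $U$ is uniform on $\langle0,1,B\rangle$, and $\Prob{L=l}=p\bar p^{\,l}$. Moreover,
\begin{equation}\label{eq:mean}
\E{\alpha_k}=C+\frac{B'+N'-n-a}{2}+\frac{\bar p}{p}N'+e
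\end{equation}
with
\[
e=\frac1N\sum_{l=0}^{b-1}\frac{p\bar p^{\,l}}{1-\bar p^{\,b}}\sum_{j=0}^{\rho-1}\Big(\big(h(l\rho+j)+c\big)\md b-\tfrac{b-1}{2}\Big),
\]
and
\begin{equation}\label{eq:err}
|e|\le\frac{\rho(b-\rho)}{2N}.
\end{equation}
Equality holds in the basic model whenever $b$ divides $a+n$.
\end{corollary}

\section{Approximation Error \& Complexity}

The approximation of the mean in \cite{SW} comes with the error bound $ab/2$. Dropping $e$ from \eqref{eq:mean} shifts their approximation by $r_2-a/2$. The remaining error \eqref{eq:err} is at most $a(b-1)/2$, so the new interval always lies inside theirs. The error is also at most $b^2/(8N)$, and it vanishes if $b$ divides $N$.

For more units, evaluating \eqref{eq:law} term by term takes at least $H/P_0$ steps, which can be exponential in the length of the input. This can be avoided when the number of units is fixed.

\begin{theorem}\label{th:fixed}
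Fix $m$ and consider the extended model with all data given in binary.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If all $p_v=1$, then $\Prob{\alpha_k\le y}$ for a given $y$, every moment of fixed order, and $\amax$ can be computed exactly in polynomial time.
\item For rational $p_v$, the values $\Prob{\alpha_k\le y}$ and $\E{\alpha_k}$ can be computed up to an additive error $\varepsilon$ in time polynomial in the input length, $\log(1/\varepsilon)$ and $1/\min_vp_v$.
\end{enumerate}
\end{theorem}

The degree of these polynomials depends on $m$. The next theorem settles what can be done when $m$ is part of the input. To approximate a quantity $V$ within a factor $\gamma$ means to return a value in $[V/\gamma,V]$.

\begin{theorem}\label{th:hard}
Let $m$ be part of the input.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For basic lines, the largest AoI among $\ceil{\log_2(1/\delta)}$ independent random readings approximates $\amax$ within a factor $2$ with probability at least $1-\delta$. The average of $\ceil{2\varepsilon^{-2}\ln(2/\delta)}$ such readings equals $\E{\alpha_k}$ up to a relative error $\varepsilon$ with probability at least $1-\delta$.
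\item For basic lines, it is NP-hard to distinguish $\amax=P_0$ from $\amax=2P_0$, and it is \#P-hard to compute $\E{\alpha_k}$. Both statements hold even for periods given in unary.
\item For lines that are basic except for the phase of the source, it is NP-hard to approximate $\amax$ or $\E{\alpha_k}$ within a factor $2^{\sqrt\ell}$, where $\ell$ is the binary input length.
\end{enumerate}
\end{theorem}

A single reading costs only $m$ evaluations of \eqref{eq:rec}, so (a) is a randomized polynomial-time algorithm. By (b), its factor $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The exact problems remain hard for LET chains with offsets, where $d_{v,v-1}=P_v$. Indeed, a lossless line with phases $\varphi_v=-\sum_{u=1}^{v}d_{u,u-1}$ has the AoI of the basic line with the same periods, plus the total delay. Hence the largest data age of such a chain is strongly NP-hard to compute, and its mean over the readings is \#P-hard to compute.

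\section{Conclusion}

We characterized the AoI sequences of basic lines up to scaling and gave the exact AoI distribution in the extended model. Synchronization makes the AoI of a line subadditive, which ties the worst case to the mean and permits a factor-two approximation. One phase shift destroys both properties. We leave open how many relays are needed to realize a given sequence, and whether the factor two can be reached by a deterministic polynomial-time algorithm.

\section{Appendix}

We begin with three lemmas. The first two serve Theorem~\ref{th:char}, and in both of them $T\ge2$ is fixed. We use Kronecker's theorem \cite[Ch.~XXIII]{HW}: if $\beta_1,\dots,\beta_s\in\R$ are linearly independent over $\Q$, then every non-empty open subset of $(\R/\Z)^s$ contains $(\lambda\beta_1,\dots,\lambda\beta_s)$ for arbitrarily large real $\lambda$.

\begin{lemma}\label{le:sep}
Let $z_1,\dots,z_r\in\Z_T\times\R$, $r\ge0$, have second coordinates that are linearly independent over $\Q$. Let $z\in\Z_T\times\R$ not be a combination of the $z_i$ with coefficients in $\N_0$, and let $0<\varepsilon<1$. Then there are $c\in\Z$ and an unbounded open set of $\lambda>0$ such that $\chi(k,y)=(ck/T-\lambda y)\md1$ satisfies
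\begin{equation}\label{eq:sep}
0<\chi(z_i)<\varepsilon\ \text{ for all }i,\qquad \tfrac14<\chi(z)<1 .
\end{equation}
\end{lemma}

\begin{proof}
We first construct a homomorphism $\psi$ into $\R/\Z$ on the group generated by $z_1,\dots,z_r,z$, with values $\psi(z_i)=\theta_i\in(0,\varepsilon)$ and $\psi(z)=\theta\in(\frac14,1)$. The $z_i$ freely generate a subgroup $\Gamma$. If no positive multiple of $z$ lies in $\Gamma$, all values can be chosen freely.

Otherwise let $d\ge1$ be least with $dz=\sum_in_iz_i$ for some integers $n_i$. Every relation among $z_1,\dots,z_r,z$ is a multiple of this one, so we only need $d\theta\equiv\sum_in_i\theta_i\pmod1$.
\begin{itemize}[leftmargin=*]
\item If $d\ge2$, take the $\theta_i$ small and $\theta=(\floor{d/2}+\sum_in_i\theta_i)/d$. This works since $\frac13\le\floor{d/2}/d\le\frac12$.
\item If $d=1$, some $n_i$ is negative by assumption. We can thus choose the $\theta_i\in(0,\varepsilon)$ with $-\frac12<\sum_in_i\theta_i<0$, and take $\theta=1+\sum_in_i\theta_i$.
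\end{itemize}

Since $\R/\Z$ is divisible, $\psi$ extends to a homomorphism on $\Z_T\times\R$. There is an integer $c$ with $\psi(k,0)=ck/T$ for all $k$. The second coordinates of $z_1,\dots,z_r,z$ generate a free subgroup of $\R$, with a basis $\beta_1,\dots,\beta_s$ that is linearly independent over $\Q$. By Kronecker's theorem there are arbitrarily large $\lambda$ for which every $-\lambda\beta_i$ is as close to $\psi(0,\beta_i)$ modulo $1$ as we wish. For these $\lambda$, the map $\chi$ is close to $\psi$ at $z_1,\dots,z_r,z$, which gives \eqref{eq:sep}. The conditions \eqref{eq:sep} are open in $\lambda$.
\end{proof}

Let $K=\{1,\dots,T-1\}$. For $c\in\Z$ and $\lambda>0$, the \emph{step} $(c,\lambda)$ maps a vector $g\in\R_{\ge0}^K$ to the vector
\begin{equation}\label{eq:step}
g'(k)=g(k)+\frac1\lambda\Big(\big(\tfrac{ck}{T}-\lambda g(k)\big)\md1\Big).
\end{equation}
This is the recursion \eqref{eq:rec} for a unit of period $1/\lambda$, provided that $\lambda P_0\equiv c/T\pmod 1$. The step is \emph{regular} at $g$ if $ck/T-\lambda g(k)\notin\Z$ for all $k\in K$. In this case it stays regular, and $g'$ is continuous in $(g,\lambda)$, on a neighborhood of $(g,\lambda)$.

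Let $\mathcal R$ be the set of vectors obtained from $0$ by finitely many regular steps, and let $\overline{\mathcal R}$ be its closure. We need three properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\mathcal R$ contains the positive vector $(k/T)_{k\in K}$, by the step $(1,1)$.
\item $\overline{\mathcal R}$ is closed under multiplication by $s>0$. Indeed, replacing every $\lambda$ by $\lambda/s$ multiplies the result by $s$ and preserves regularity.
\item If a step is regular at $g\in\overline{\mathcal R}$, then $g'\in\overline{\mathcal R}$, by continuity.
\end{enumerate}

\begin{lemma}\label{le:reach}
Let $F:\Z_T\to\R$ be subadditive with $F(0)=0$. Suppose that the values $F(k)$, $k\in K$, are positive and linearly independent over $\Q$. Then $(F(k))_{k\in K}\in\overline{\mathcal R}$.
\end{lemma}

\begin{proof}
The set $\mathcal C=\{g\in\overline{\mathcal R}:g\le F\}$ is compact. By (R1) and (R2) it contains a positive vector. Let $g$ maximize $\prod_{k\in K}g(k)$ over $\mathcal C$. Then $g$ is positive.

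Put $S=\{k\in K:g(k)=F(k)\}$ and suppose that there is some $j\in K\setminus S$. Write $z_k=(k,g(k))\in\Z_T\times\R$. If we had $z_j=\sum_{k\in S}n_kz_k$ with $n_k\in\N_0$, then subadditivity would give
\[
F(j)\le\sum_{k\in S}n_kF(k)=g(j)<F(j).
\]
Hence Lemma~\ref{le:sep} applies to $(z_k)_{k\in S}$ and $z=z_j$.

Let $F_-$ and $F_+$ be the least and the largest value of $F$ on $K$, and fix $0<\varepsilon<F_-/(8TF_+)$. Take $c$ and $\lambda$ from Lemma~\ref{le:sep}, with $\lambda$ so large that $4\lambda F_+\ge1$ and $1/\lambda\le F(k)-g(k)$ for all $k\in K\setminus S$. Since $g$ is positive, only countably many $\lambda$ make the step $(c,\lambda)$ irregular at $g$, and we avoid these. By (R3), the result $g'$ lies in $\overline{\mathcal R}$. By \eqref{eq:sep} and \eqref{eq:step},
\[
g\le g'\le F+\frac\varepsilon\lambda,\qquad g'(j)\ge g(j)+\frac1{4\lambda}.
\]
Therefore $g''=g'/(1+\varepsilon/(\lambda F_-))$ belongs to $\mathcal C$, by (R2). Using $t/2\le\ln(1+t)\le t$ for $0\le t\le1$, we get
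\begin{align*}
\sum_{k\in K}\ln\frac{g''(k)}{g(k)}
&\ge\ln\Big(1+\frac1{4\lambda F_+}\Big)-T\ln\Big(1+\frac{\varepsilon}{\lambda F_-}\Big)\\
&\ge\frac1\lambda\Big(\frac1{8F_+}-\frac{T\varepsilon}{F_-}\Big)>0 .
\end{align*}
This contradicts the choice of $g$. Hence $S=K$.
\end{proof}

\begin{lemma}\label{le:bell}
In the extended model, let $x\in\N_0^m$. The equations $y_0=0$ and
\[
y_v=x_v+\min_{(v,u)}(y_u+d_{vu}),\qquad v=1,\dots,m,
\]
have the unique solution $y_v=D_v(x)$.
\end{lemma}

\begin{proof}
Shortest path lengths satisfy these equations. For any solution $y$, summing along a shortest path gives $y_v\le D_v(x)$. Now start at $v$ and repeatedly follow an edge that attains the minimum. This walk cannot close a cycle, because such a cycle would have length zero, whereas its delay is positive. So it reaches the reader along a path of length $y_v$, and $y_v\ge D_v(x)$.
\end{proof}

\proofto{Theorem~\ref{th:char}}
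\emph{Necessity in (a).} By \eqref{eq:rec}, $\alpha_k$ is the least value of $s_0-s_m$ over all sequences
\[
kP_0=s_0\ge s_1\ge\dots\ge s_m,\qquad s_v\in P_v\Z .
\]
The termwise sum of such sequences for $j$ and for $k$ is such a sequence for $j+k$. Hence $\alpha_{j+k}\le\alpha_j+\alpha_k$. Clearly $\alpha_0=0$.

\emph{Sufficiency in (a).} Let $T$ be the least period of $f$. If $T=1$, then $f=0$ and we take $m=1$, $P_0=P_1=1$. So let $T\ge2$. If $f(z)=0$, then for all $k$
\[
f(k)\ge f(k+z)\ge\dots\ge f(k+Tz)=f(k),
\]
so $z$ is a multiple of $T$. Thus $f\ge1$ on $K$.

Choose $0<\eta<1/\max f$. Put $F(0)=0$ and
\[
F(k)=(1-\eta)f(k)+e_k,\qquad k\in K,
\]
where the $e_k\in(\eta/4,\eta/2)$ are chosen to make the $F(k)$ linearly independent over $\Q$. Since any $e_k$ is smaller than the sum of any two of them, $F$ is subadditive on $\Z_T$. Moreover $f(k)-1<F(k)<f(k)$ on $K$. By Lemma~\ref{le:reach}, there are regular steps $(c_1,\lambda_1),\dots,(c_r,\lambda_r)$ that lead from $0$ to a vector $g$ with
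\begin{equation}\label{eq:sandwich}
f(k)-1<g(k)<f(k),\qquad k\in K .
\end{equation}

By regularity, \eqref{eq:sandwich} survives small changes of the $\lambda_i$. For a large integer $Q$ we may therefore move each $\lambda_i$ by at most $1/Q$ so that
\[
\lambda_iQ\equiv c_i/T\pmod1
\]
and \eqref{eq:sandwich} still holds. Now consider \eqref{eq:rec} with the rational periods
\[
P_0=Q,\qquad P_i=1/\lambda_i\ \ (1\le i\le r),\qquad P_{r+1}=1 .
\]
If $T$ divides $k$, then $kP_0$ is an integer multiple of every period, and $\tau_{r+1}(k)=0=f(k)$. Otherwise the first $r$ recursions coincide with \eqref{eq:step}, so $\tau_r(k)=g(k\md T)$. As $kP_0$ is an integer, the last recursion gives $\tau_{r+1}(k)=\ceil{\tau_r(k)}=f(k)$. Multiplying all periods by a common denominator $M$ yields a basic line with $\alpha_k=Mf(k)$.

\emph{Part (b).} Let $f\ge1$ have period $T$, and put $J=\max(2,\max f)$. For $i\in\Z$, let $f^*(i)$ be the least value of $f(k_1)+\dots+f(k_r)$ over all $r\ge0$ and all integers $k_1,\dots,k_r$ with
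\[
(1+Jk_1)+\dots+(1+Jk_r)\equiv i\pmod{JT}.
\]
Such representations exist, for instance with all $k_j=0$. The function $f^*$ is periodic and subadditive, and $f^*(0)=0$.

Let $i=1+Jk$. Then $r\equiv1\pmod J$. If $r=1$, the value is $f(k)$. If $r\ge J+1$, the value exceeds $J\ge f(k)$. Hence $f^*(1+Jk)=f(k)$. By (a), some basic line realizes $Mf^*$. If its reader has period $P_0$, we replace it by a reader with period $JP_0$ and phase $P_0$. The new reading $k$ is the old reading $1+Jk$, which proves (b). \qed

\proofto{Corollary~\ref{co:two}}
(a) Let $\alpha_j=\amax$. By Theorem~\ref{th:char}, $\amax\le\alpha_k+\alpha_{j-k}$ for all $k$. Both $k$ and $j-k$ are uniform modulo $H/P_0$. Taking expectations gives \eqref{eq:two}. At least one of the two terms is at least $\amax/2$, which gives the probability bound. The line with periods $(1,P)$ has $\amax=2\,\E{\alpha_k}$. The $T$-periodic sequence $(0,1,\dots,1)$ is subadditive, and the ratio of its mean to its maximum is $1-1/T$.

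(b) If \eqref{eq:sorted} holds, then $f(k)=y_{k\md T}$ is subadditive. Indeed, for $0\le i,j<T$ with $i+j\ge T$ we have $y_{i+j-T}\le y_i$. Theorem~\ref{th:char} provides the line.

For the converse we argue as in \cite[Thm.~3.1]{Basu}. Let $S_i\subseteq\Z_T$ consist of $i+1$ readings with AoI at most $My_i$. The Cauchy--Davenport theorem states that $|S+S'|\ge\min(T,|S|+|S'|-1)$ for non-empty $S,S'\subseteq\Z_T$ and prime $T$. So $S_i+S_j$ has at least $i+j+1$ elements if $i+j\le T-1$. By subadditivity, each of them has AoI at most $M(y_i+y_j)$. This gives \eqref{eq:sorted}. \qed

\proofto{Theorem~\ref{th:law}}
By \eqref{eq:wait} and Lemma~\ref{le:bell}, $\tau_v=D_v(w)$ for all $v$. In particular $\alpha_k=D_m(w)$.

Fix $k$ and $x\in\N_0^m$, and put $s^*_v=t_k-D_v(x)$. We claim that $w=x$ if and only if the following holds for every $v\ge1$:
\begin{itemize}[leftmargin=2em]
\item[($*$)] $s^*_v$ is a successful tick of $v$, and all ticks of $v$ in $(s^*_v,s^*_v+x_v]$ fail.
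\end{itemize}
If $w=x$, then $s_v^*=t_k-\tau_v$ and $s^*_v+x_v=t_k-\sigma_v$, so ($*$) holds.

Conversely, assume ($*$). The times $s^*_u$ along a shortest path from $v$ form a route, so $\tau_v\le D_v(x)$. On the other hand, every route satisfies $s_i\le s^*_{v_i}$, by backward induction on $i$. This is clear for $i=r$. For $i<r$, Lemma~\ref{le:bell} gives
\[
s_i\le s^*_{v_{i+1}}-d_{v_iv_{i+1}}\le s^*_{v_i}+x_{v_i},
\]
and since $s_i$ is a successful tick, ($*$) forces $s_i\le s^*_{v_i}$. Thus $\tau_v=D_v(x)$ for all $v$, and $w=x$ follows from \eqref{eq:wait}. This proves the claim.

The times $s^*_v$ are ticks of their units if and only if $t=t_k$ solves
\begin{equation}\label{eq:crt}
t\equiv\varphi_v+D_v(x)\pmod{P_v},\qquad v=0,\dots,m .
\end{equation}
In that case the interval in ($*$) contains $\floor{x_v/P_v}$ ticks, and by independence the probability of $w=x$ at reading $k$ is $\prod_vp_v\bar p_v^{\,\floor{x_v/P_v}}$. Otherwise it is zero.

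By the Chinese remainder theorem for general moduli, \eqref{eq:crt} is solvable if and only if its congruences agree pairwise modulo $\gcd(P_u,P_v)$, i.e.\ if and only if $x\in\Lambda$. The solution is then unique modulo $H$, and the congruence for $v=0$ makes it a tick of the reader. So exactly one of $H/P_0$ consecutive readings solves \eqref{eq:crt} if $x\in\Lambda$, and none does otherwise. This proves \eqref{eq:law} and \eqref{eq:multi}.

Finally, no edge enters the source. Hence adding $G$ to $x_m$ adds $G$ to $D_m(x)$ and changes no other $D_v(x)$. This does not affect \eqref{eq:cong}. Since $G$ divides $P_m$, the multiset \eqref{eq:multi} splits into the stated progressions. \qed

\proofto{Corollary~\ref{co:three}}
Here $D_1(x)=d_{10}+x_1$ and $D_2(x)=d_{10}+d_{21}+x_1+x_2$. The congruences \eqref{eq:cong} for the pairs $(0,1)$ and $(1,2)$ say that $x_1=r_1+nX$ and $x_2=r_2+aY$ with $X,Y\in\N_0$. The congruence for $(0,2)$ then reads
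\[
nX+aY\equiv\varphi_0-\varphi_2-C\pmod b,
\]
i.e.\ $Y\equiv hX+c\pmod b$. Since $p_2=1$, only $x_2<B'$ has positive probability, which means $Y<bB$. Thus $Y=(hX+c)\md b+bU$ with $0\le U<B$. By \eqref{eq:law}, the probability of a pair $(X,U)$ is proportional to $\bar p^{\,\floor{X/(aN)}}$. This proves \eqref{eq:three}.

Taking expectations gives \eqref{eq:mean} with
\[
e=a\,\E{(hX+c)\md b-\tfrac{b-1}2}.
\]
Given $L=l$, the variable $X$ is uniform on the $aN$ consecutive integers starting at $laN\equiv l\rho\pmod b$. As $h$ is coprime to $b$, any $b$ consecutive values of $X$ contribute zero in total. Only the first $\rho$ values remain. Together with $\Prob{L\md b=l}=p\bar p^{\,l}/(1-\bar p^{\,b})$, this gives the formula for $e$.

Each inner sum in this formula contains $\rho$ distinct residues, each reduced by $\frac{b-1}{2}$. Its absolute value is at most $\rho(b-\rho)/2$, with equality for the residues $0,\dots,\rho-1$. This proves \eqref{eq:err}. In the basic model with $b\mid a+n$ we have $p=1$ and may take $h=1$, $c=0$, so equality holds. \qed

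\proofto{Theorem~\ref{th:fixed}}
Barvinok's theorem \cite{Barvinok} states that, in fixed dimension, the integer points of a polytope given by rational inequalities can be counted in polynomial time.

Take variables $k,k_1,\dots,k_m$, and define the affine functions $y_0=0$ and $y_v=t_k-\varphi_v-k_vP_v$. Let $l\in\N_0^m$, and let $\pi$ assign to each $v\ge1$ one of its out-neighbors. Define $\mathcal Q_{l,\pi}\subset\R^{m+1}$ by $0\le k\le H/P_0-1$ and the following inequalities for all $v\ge1$ and all edges $(v,u)$:
\begin{gather*}
y_{\pi(v)}+d_{v\pi(v)}+\mathbf 1[u<\pi(v)]\le y_u+d_{vu},\\
l_vP_v\le y_v-y_{\pi(v)}-d_{v\pi(v)}\le(l_v+1)P_v-1 .
\end{gather*}
If $\pi$ has a cycle, this set is empty, because the cycle has positive delay. Otherwise it is bounded.

At an integer point, the first line says that $\pi(v)$ is the smallest $u$ minimizing $y_u+d_{vu}$. Put $x_v=y_v-y_{\pi(v)}-d_{v\pi(v)}$. Then $y_v=D_v(x)$ by Lemma~\ref{le:bell}, and $t_k$ solves \eqref{eq:crt}. Conversely, each $x\in\Lambda$ determines $k$, the $k_v$, $\pi$ and $l$ uniquely. So for given $l$, the pairs of a map $\pi$ and an integer point of $\mathcal Q_{l,\pi}$ correspond bijectively to the $x\in\Lambda$ with $\floor{x_v/P_v}=l_v$ for all $v$. By Theorem~\ref{th:law}, each of them has probability $(P_0/H)\prod_vp_v\bar p_v^{\,l_v}$ and AoI $y_m$. There are at most $m^m$ maps $\pi$.

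(a) Only $l=0$ occurs. For $\Prob{\alpha_k\le y}$ we add the inequality $y_m\le y$ and count. For the $r$-th moment we add $r$ variables, each ranging from $1$ to $y_m$, and count. We find $\amax$ by bisection, since it is at most the sum of all periods and delays.

(b) We carry out the same counts for all $l\in\{0,\dots,\nu-1\}^m$ and form the weighted sum. Let $p_*=\min_vp_v$. For each $l$ there are at most $\prod_vP_v$ vectors $x$, and their AoI is at most $\sum d_{vu}+\sum_v(l_v+1)P_v$. The omitted terms therefore contribute at most
\[
C_0\,m\,(1-p_*)^{\nu}\,(1+\nu+m/p_*),
\]
where $\log C_0$ is polynomial in the input length. This is below $\varepsilon$ for some $\nu$ that is polynomial in the stated parameters. \qed

\proofto{Theorem~\ref{th:hard}}
(a) The first claim follows from the probability bound in Corollary~\ref{co:two}. By \eqref{eq:two}, all samples lie in $[0,2\,\E{\alpha_k}]$. Hoeffding's inequality thus bounds the failure probability for $r$ samples by $2\exp(-r\varepsilon^2/2)$.

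(b) Let $\Phi$ be a CNF formula in which every clause has at most three literals, on distinct variables. Let $\#\Phi$ be its number of satisfying assignments. Deciding $\#\Phi>0$ is NP-hard and computing $\#\Phi$ is \#P-hard \cite{Valiant}.

\emph{Incongruences.} Following \cite{SM}, we assign the $i$-th odd prime $\pi_i$ to the $i$-th variable and put $\Pi=\prod_i\pi_i$. An integer $s$ encodes an assignment if $s\md\pi_i\in\{0,1\}$ for all $i$. We enforce this by forbidding the residues $2,\dots,\pi_i-1$ modulo $\pi_i$. For each clause we also forbid the one residue, modulo the product of its primes, that encodes its falsifying assignment. This yields polynomially many conditions
\begin{equation}\label{eq:inc}
s\not\equiv c_j\pmod{Q_j},\qquad j=1,\dots,J .
\end{equation}
The $Q_j$ are polynomially bounded, their least common multiple is $\Pi$, and exactly $\#\Phi$ residues modulo $\Pi$ satisfy \eqref{eq:inc}.

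\emph{The line.} Choose positions $0\le i_1<\dots<i_J<\sum_jQ_j$ with $i_j\equiv c_j\pmod{Q_j}$, which can be done greedily. Choose primes $X,Z,R$ with $\sum_jQ_j<X<Z<R$. By Bertrand's postulate they can be taken polynomially bounded. For $i=0,\dots,X$ put $E_i=Q_j$ if $i=i_j$, and $E_i=Z$ at the remaining $X+1-J\ge1$ positions. The periods, listed from the reader to the source, are
\begin{equation}\label{eq:line}
RX,\ \ E_0,R,\ \ E_1,R,\ \ \dots,\ \ E_X,R,\ \ RX .
\end{equation}
Their number and their sizes are polynomially bounded, and $H/P_0=\Pi Z$.

\emph{Its AoI.} Trace an update backwards through a pair $(E_i,R)$, starting at a time $Rs'$. Since $R$ is a prime larger than $E_i$, we arrive at $Rs'$ if $E_i$ divides $s'$, and at $R(s'-1)$ otherwise. Reading $k$ starts at $Rs$ with $s=kX$, and $s$ is uniform modulo $\Pi Z$. Let $\kappa\in\{0,\dots,X+1\}$ be the number of pairs that cause a decrement. Rounding down to a tick of the source gives
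\[
\alpha_k=RX\ceil{\kappa/X}\in\{0,P_0,2P_0\}.
\]

We have $\kappa=0$ if and only if all $E_i$ divide $s$, i.e.\ if and only if $\Pi Z$ divides $s$. We have $\kappa=X+1$ if and only if $s\not\equiv i\pmod{E_i}$ for all $i$. At the positions $i_j$ these are the conditions \eqref{eq:inc}. The other positions forbid $X+1-J$ distinct residues modulo $Z$ and leave $W=Z-X-1+J\ge1$ residues. Hence
\begin{equation}\label{eq:count}
\Prob{\kappa=X+1}=\frac{W\,\#\Phi}{\Pi Z}
\end{equation}
and
\[
\E{\alpha_k}=P_0\Big(1+\frac{W\,\#\Phi-1}{\Pi Z}\Big).
\]
So the mean determines $\#\Phi$. Moreover, $\amax=2P_0$ if $\Phi$ is satisfiable, and $\amax=P_0$ if it is not.

(c) Let $Y=R^j$ with $j\ge1$. In \eqref{eq:line}, replace the first and the last period by $RY$, and give the source the phase $-RX$. Again $H/P_0=\Pi Z$, and $s=kY$ is uniform modulo $\Pi Z$, so \eqref{eq:count} still holds. Since $Y>X$, we now have $\alpha_k=RX$ if $\kappa\le X$, and $\alpha_k=R(X+Y)$ if $\kappa=X+1$.

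If $\Phi$ is unsatisfiable, the mean and the maximum both equal $RX$. Otherwise both are at least $RY/(\Pi Z)$. The ratio of these two values is $Y/(X\Pi Z)$. Both $\log_2(X\Pi Z)$ and the length of the input apart from the two new periods are bounded by a polynomial in the size of $\Phi$ that does not depend on $j$. The two new periods add $O(\log Y)$ bits. For a suitable polynomially large $j$, the ratio therefore exceeds $2^{\sqrt\ell}$. \qed

\end{document}
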